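# Lower-Bounding the Integrality Distance of Learned and Rounded Relaxations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A structured predictor scores every joint labeling of its output variables and returns the best one. This *maximum a posteriori* (MAP) problem is NP-hard in general, so it is often replaced by a linear program (LP) or semidefinite program (SDP), and a labeling is read off the fractional optimum. London, Meshi and Weller [12] argued that such a relaxation should be judged by its *integrality distance*, the Manhattan distance from its optimum to the MAP labeling, rather than by its *integrality gap*, the error in its optimal value. Following Meshi et al. [13], they tied the success of relaxations to training. For any outer bound on the marginal polytope, the distance is at most twice the relaxed hinge loss, and rounding multiplies it by at most the number of labels.

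Their proposal raises a basic question: can a small convex program that gets the value wrong still get the labeling right? The known size lower bounds for general LPs and SDPs [2, 3, 8, 9, 11, 14] assume that the program contains every labeling at its true score, and they show that its optimal value is inaccurate. Structured prediction escapes this framework in two ways. Training chooses the weights to suit the relaxation, so errors in estimation and inference can cancel [17]. Rounding needs each coordinate only to be on the correct side of a threshold, by however little. This second freedom is substantial, since the optimum of a small LP can encode any polynomial-time computation [1, 18].

We prove, without complexity assumptions, that neither freedom suffices when the input enters through the unary potentials.

- **Learning.** There is a distribution on which exact inference is correct with a large margin, but every LP or SDP relaxation of size $2^{o(n)}$, with any weights, is at expected distance at least $1/2-\varepsilon$ from the truth. The uniform marginals already achieve $1/2$.
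- **Rounding.** There is a model on which every LP or SDP of size $2^{o(n)}$, followed by threshold rounding, mislabels a constant fraction of the variables on some large-margin input. The program need not be a relaxation. The model can be chosen to have bounded degree, or to have a polynomial-time exact MAP algorithm. On planar grids the required size is $2^{\Theta(\sqrt n)}$, although linear-size LPs achieve any fixed gap per variable.

The second result is our main one. To our knowledge, it is the first size lower bound for rounding an arbitrary LP or SDP. Kulesza and Pereira [10] gave a data set that exact inference separates but the standard LP relaxation does not. Ghazi and Lee [5] proved decoding lower bounds for particular hierarchies. Sheldon and Young [15] proved hardness of approximation in Hamming distance, which is conditional and says nothing about tractable models. Our proofs use a recent rank bound of Pelleriti and Pokutta [14], which builds on Kothari and Lin [8], and the exponential rate comes from their theorem. Our contribution is the passage from optimal values to optimal solutions, and then to their signs.

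## 2 Preliminaries

Binary labels suffice for our lower bounds. A *model* is a set $\mathcal Y\subseteq\{\pm1\}^n$ of labelings allowed by hard factors. An input $x\in\mathbb R^n$ supplies the unary potentials, and a MAP labeling maximizes $x\cdot y$ over $\mathcal Y$. Our inputs are bounded, so the hard factors may be replaced by large finite penalties.

We encode unary marginals by $u_i=\mu_i(+1)-\mu_i(-1)$. The normalized distance of [12] is then
$$D_1(u,y)\triangleq\frac1{2n}\|u-y\|_1 .$$

The *size* of a compact convex set is the least $k$ such that it is an affine image of an affine slice of the $k\times k$ positive semidefinite cone. A polytope described by $k$ inequalities, with any number of auxiliary variables and any real coefficients, has size at most $k$.

A *convex predictor* consists of unary weights $a\in\mathbb R^n$ and a nonempty compact convex set $P\subset\mathbb R^{n+1}$. On input $x$, it solves
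$$\max_{(u,h)\in P}\ (a\circ x)\cdot u+h, \tag{1}$$
where $\circ$ is the entrywise product. Its size is that of $P$. We write $u(x)$ for the solution, with ties broken by any measurable function of the objective $a\circ x$.

The coordinate $h$ collects all terms that do not depend on the input. Equation 1 therefore covers any outer bound on the marginal polytope, any biases and higher-order weights, any latent variables, and any SDP-representable regularizer. We assume no relationship between $P$ and $\mathcal Y$.

A *threshold rounding* applies to each $u_i$ its own nondecreasing map from $\mathbb R$ to $\{\pm1\}$. Choosing the label with the larger marginal, as in [12], is an example.

## 3 Codes and Convex Programs

Our models are built from *linear codes*, which are subgroups of $\{\pm1\}^m$ under $\circ$. A set is *$k$-wise uniform* if any $k$ or fewer coordinates of a random element are independent and unbiased. The next lemma is the only place where we use size.

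**Lemma 1.** *For all $\kappa,\varepsilon>0$ there is $c>0$ such that the following holds for all large $m$. Let $\mathcal C\subseteq\{\pm1\}^{m'}$, with $m'\le m$, be a $\kappa m$-wise uniform coset of a linear code. Let $Q\subset\mathbb R^{m'+1}$ be a nonempty compact convex set of size at most $2^{cm}$, with $\|u\|_1\le1$ for all $(u,h)\in Q$. Then $f(z)\triangleq\max_{(u,h)\in Q}(z\cdot u+h)$ satisfies*
$$\Big|\mathop{\mathbb E}_{y\in\mathcal C}f(y)-\mathop{\mathbb E}_{z\in\{\pm1\}^{m'}}f(z)\Big|\le\varepsilon .$$

In words, the average optimal value of a small program does not distinguish codewords from random signs. The lemma follows from [14] by symmetrization (Appendix A.1).

## 4 Distance Bound

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, there are a model $\mathcal Y\subseteq\{\pm1\}^n$ with parity-check factors and a distribution $\mathbb D$ over labeled examples $(x,y)$ with the following properties.*

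1. *With probability at least $1-\varepsilon$, we have $x\cdot(y-y')\ge n$ for all $y'\in\mathcal Y\setminus\{y\}$, and $y$ can be computed from $x$ by Gaussian elimination.*
2. *Every convex predictor of size at most $2^{cn}$, with $P\subset[-1,1]^n\times\mathbb R$, satisfies*
$$\mathop{\mathbb E}_{(x,y)\sim\mathbb D}\big[D_1(u(x),y)\big]\ge\tfrac12-\varepsilon .$$

The proof is in Appendix A.2. The distribution is fixed first, so $P$ and $a$ may be chosen with full knowledge of it. The unary weights may have any signs and any ratios.

## 5 Consequences for Max-margin Training

Consider a linear structured predictor whose features are the products $x_iy_i$, together with any features that do not depend on $x$. For weights $w$, let $y_{\rm I}$ be the exact MAP labeling and $u_{\rm L}$ the relaxed solution.

**Corollary 1.** *Let $\mathbb D$ be as in Theorem 1. For every compact convex outer bound of size at most $2^{cn}$ whose unary marginals are probability vectors, and for every $w$,*
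$$\mathbb E\big[D_1(u_{\rm L},y_{\rm I})\big]+\mathbb E\big[D_1(y_{\rm I},y)\big]\ge\tfrac12-\varepsilon. \tag{2}$$
*The expected relaxed hinge loss is also at least $\frac12-\varepsilon$.*

Indeed, relaxed inference has the form of Equation 1. Both the left side of Equation 2 and the expected relaxed hinge loss are at least $\mathbb E[D_1(u_{\rm L},y)]$.

If the features include the parity checks, then some weights make the second term at most $\varepsilon$. Discarding the higher-order factors makes the first term zero. Corollary 1 says that, on this distribution, any reduction of the integrality distance below $\frac12-\varepsilon$ costs at least as much in the error of exact inference.

## 6 Lower Bound for Rounding

Theorem 1 does not constrain rounding, since a vector near $0$ can have all the correct signs. In fact, a small LP rounds to the correct labeling on that very distribution (Proposition 1 below). Rounding therefore needs its own argument.

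**Theorem 2.** *There are constants $\gamma,c,B>0$ and three infinite families of models, with $n$ variables and size bounds $S(n)$, as follows.*

- *(a) The factor graph has maximum degree three, and $S(n)=2^{cn}$.*
- *(b) The variables are the edges of a square grid, the factors are its vertices, and $S(n)=2^{c\sqrt n}$.*
- *(c) Exact MAP inference takes polynomial time on all inputs, and $S(n)=2^{cn}$.*

*For each of these models, every convex predictor of size at most $S(n)$ with positive unary weights, and every threshold rounding, there are $x\in[-B,B]^n$ and $y\in\mathcal Y$ such that*
$$x\cdot(y-y')\ge cn\,D_1(y,y')\qquad\text{for all }y'\in\mathcal Y,$$
*yet every optimal solution of Equation 1 rounds to a labeling that differs from $y$ in more than $\gamma n$ variables.*

The proof is in Appendix A.3. The difficulty is that a program may give up on a few coordinates, make them enormous, and store the answer in the signs of tiny ones. Its optimal value then says nothing about that answer. We deal with this by fixing large potentials on the set of coordinates that the program can make largest, and then choosing a MAP labeling that contradicts many of them. If the rounding is accurate, the contradicted coordinates contribute nothing positive, and maximality bounds every other small set of coordinates. The value function, suitably normalized, then distinguishes two cosets of a code, which Lemma 1 forbids.

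**Remark 1.** The size bounds are optimal up to the constant $c$. Every model has an exact LP of size $2^n$, and a junction tree gives one of size $2^{O(\sqrt n)}$ on the grid.

**Remark 2.** Part (b) separates distance from gap. Partition the grid into $r\times r$ blocks, and keep one joint distribution per block, with consistent unary marginals. This LP has size $2^{O(r^2)}n$. For potentials bounded by one, its gap is $O(n/r)$, because combining the block optima disturbs only $O(n/r)$ factors.

**Remark 3.** The failure is not caused by ties. If $P$ is a polytope, the optimal face for any input near $x$ is contained in the optimal face for $x$, so the failure persists on an open set. The theorem also covers randomized rounding in which the probability of label $+1$ is a nondecreasing function of $u_i$. Its expected error is at least half that of choosing the likelier label.

The next proposition shows that the hypotheses cannot be relaxed much. Parts 2 and 3 follow from the recent construction [18] of the virtual extended formulations introduced in [7].

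**Proposition 1.** *Each of the following is achieved by an LP of polynomial size.*

1. *On the distribution of Theorem 1, the signs of $u(x)$ equal $y$ with probability at least $1-\varepsilon$.*
2. *For model (c), every optimal vertex of an outer bound is mapped to a MAP labeling by a fixed coordinatewise rule, which is not monotone.*
3. *For model (c), a fixed linear image of the optimum is the MAP labeling for almost every input. Here the input multiplies a different linear image of the LP variables.*

## 7 Discussion

Judging a relaxation by its solution, learning its weights and rounding its output do not remove the exponential lower bounds known for its value. Model (c) shows that this limitation is separate from NP-hardness. Thus, the success of relaxed inference in practice must rest on some property of the data beyond a large margin, or on richer features or decoding rules.

Theorem 2 falls short of Theorem 1 in two respects: its constant $\gamma$ is small, and its bad input depends on the predictor. We do not know whether a single distribution forces a rounded distance near $1/2$.

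## References

[1] D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe. Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265, 2019.

[2] S. O. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[3] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[4] R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[5] B. Ghazi and E. Lee. LP/SDP hierarchy lower bounds for decoding random LDPC codes. In *Symposium on Discrete Algorithms*, 2015.

[6] J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2), 2013.

[7] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

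[8] P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[9] P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Symposium on Theory of Computing*, 2017.

[10] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *Neural Information Processing Systems*, 2007.

[11] J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Symposium on Theory of Computing*, 2015.

[12] B. London, O. Meshi, and A. Weller. Bounding the integrality distance of LP relaxations for structured prediction. In *NIPS Workshop on Optimization for Machine Learning*, 2016.

[13] O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. In *International Conference on Machine Learning*, 2016.

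[14] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[15] D. Sheldon and N. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 9, 2013.

[16] A. Shpilka. Constructions of low-degree and error-correcting ε-biased generators (with an appendix by V. Guruswami). *Computational Complexity*, 18, 2009.

[17] M. Wainwright. Estimating the "wrong" graphical model: Benefits in the computation-limited setting. *Journal of Machine Learning Research*, 7, 2006.

[18] Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

## A Supplemental Material

For a vector $z$ and an index set $U$, we write $z_U$ for the restriction of $z$ to $U$, padded with zeros where needed.

### A.1 Proof of Lemma 1

We use two published results. The first is the factorization theorem ([6]; see also [14, Theorem 2.4]). If a set has size $k$, then any matrix obtained by evaluating affine functions that are nonnegative on the set at points of the set has positive semidefinite rank at most $k+1$. The second is the following.

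**Lemma 2** ([14, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $Y,Y'\subseteq\{\pm1\}^{m'}$ be $2d$-wise uniform, with $d\ge1$. For each $y'\in Y'$, let $F_{y'}$ be a multilinear polynomial of degree at most $d$ such that $M_{yy'}\triangleq F_{y'}(y)\in[0,1]$ for all $y\in Y$. If $\mathbb E_{y'}F_{y'}(\rho^2y')\le-\eta$ for some $\rho\in(0,1)$ and $\eta>0$, then*
$$\eta\exp\big(c_1d(1-\rho)^{3/2}\big)\le c_2\,(\operatorname{rank}_{\rm psd}M)^2 .$$

Assume $\varepsilon\le1$, and shift $h$ so that its maximum on $Q$ is zero. Then $|f|\le1$ on the cube. Let $\mathcal C$ be a coset of the code $H$. The cosets of $H$ partition the cube, and all are $\kappa m$-wise uniform. It therefore suffices to rule out two cosets $Y,Y'$ with $\mathbb E_{Y'}f>\mathbb E_Yf+\varepsilon$.

By Hoeffding's inequality and a union bound, there are $g_1,\dots,g_J\in H$, with $J=O(m/\varepsilon^2)$, such that
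$$\bar f(z)\triangleq\frac1J\sum_jf(g_j\circ z)$$
is within $\varepsilon/4$ of the mean of $f$ on the coset of $z$, for every $z$ in the cube. The function $\bar f$ is the optimal value over $\bar Q$, the Minkowski average of the sets $\{(g_j\circ u,h):(u,h)\in Q\}$. This set has size at most $J2^{cm}$, and its points satisfy $\|u\|_1\le1$ and $h\le0$.

Let $b=\mathbb E_Yf+\varepsilon/4$. For $y'\in Y'$, let $(u',h')\in\bar Q$ attain $\bar f(y')$, so that $h'\ge-2$. Define
$$F_{y'}(z)\triangleq(b-h'-z\cdot u')/5 .$$
For $y\in Y$, the affine function $(u,h)\mapsto b-h-y\cdot u$ is nonnegative on $\bar Q$. Hence $M$ has entries in $[0,1]$ and positive semidefinite rank at most $J2^{cm}+1$. With $\rho^2=1-\varepsilon/4$,
$$5F_{y'}(\rho^2y')=b-\bar f(y')+(1-\rho^2)\,y'\cdot u'\le-\frac\varepsilon2+\frac\varepsilon4 .$$
Lemma 2, with $d=\lfloor\kappa m/2\rfloor$ and $\eta=\varepsilon/20$, now gives a contradiction for small $c$ and large $m$. □

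### A.2 Proof of Theorem 1

We prove the bound $\frac12-5\varepsilon$ for $\varepsilon<1/10$, which suffices. All $o(1)$ terms are uniform over predictors.

**The code.** Let $k=\lceil(1-\varepsilon/4)\varepsilon n\rceil$, and draw $g_1,\dots,g_n\in\mathbb F_2^k$ independently and uniformly. Let $\mathcal Y$ consist of the vectors $((-1)^{\langle z,g_i\rangle})_{i\le n}$, for $z\in\mathbb F_2^k$. Let $U\subseteq[n]$ contain each index independently with probability $\varepsilon$. There are constants $\delta\in(0,1)$ and $r$, depending only on $\varepsilon$, for which we can fix the $g_i$ so that two properties hold.

- (A) With probability $1-o(1)$ over $U$, distinct codewords differ in at least $\delta n$ positions of $U$.
- (B) If $|V|\le(1-\varepsilon/2)\varepsilon n$, then there are no $r$ disjoint nonempty sets $D\subseteq[n]\setminus V$ whose sums $\sum_{i\in D}g_i$ all lie in the span of $\{g_i:i\in V\}$.

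For (A), we have $|U|\ge(1-\varepsilon/8)\varepsilon n$ with probability $1-o(1)$. The restriction to $U$ is then a random linear code with rate bounded below one. The Gilbert–Varshamov union bound and Markov's inequality show that a $1-o(1)$ fraction of choices of the $g_i$ satisfy (A).

For (B), there are at most $(r+2)^n$ choices of $V$ and the $r$ sets. Each is a violation with probability at most $2^{-r(k-|V|)}\le2^{-r\varepsilon^2n/4}$. A union bound applies for large $r$.

**The distribution.** Let $\Lambda=2/\delta$. Draw $y$ uniformly from $\mathcal Y$, and draw $U$ independently. Set $x_i=\Lambda y_i$ for $i\in U$, and draw the other $x_i$ independently and uniformly from $[-1,1]$. On the event in (A), every $y'\in\mathcal Y\setminus\{y\}$ satisfies
$$x\cdot(y-y')\ge2\Lambda\delta n-2n=2n .$$
Moreover, $x$ reveals $U$ and $y_U$, which determine $y$ through linear equations. This proves part 1.

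**Conditioning.** Fix a predictor. Let $T$ index the $\lceil\varepsilon n\rceil$ smallest values of $|a_i|$, and let $\alpha=\max_{i\in T}|a_i|$. Put $V=U\setminus T$. With probability $1-o(1)$, we have $|U|\le2\varepsilon n$ and $|V|\le(1-\varepsilon/2)\varepsilon n$. We condition on such a $U$ and on $y_V$.

Let $\kappa=\varepsilon^2/(r\Lambda)$. Take a maximal disjoint family of nonempty sets $D\subseteq[n]\setminus V$, each of size at most $\kappa n$, whose sums lie in the span in (B). Its union $X$ has size at most $\varepsilon^2n/\Lambda$. By maximality, the coordinates of $y$ outside $V\cup X$ are conditionally uniform on a $\kappa n$-wise uniform coset. Define
$$E=[n]\setminus(U\cup T\cup X),\qquad I=(U\cap T)\setminus X .$$
We claim that
$$\mathbb E\big[u(x)\cdot y_E\big]\le4.5\,\varepsilon n. \tag{3}$$

If $\alpha=0$, the objective is conditionally independent of $y_E$, so the left side is zero. Suppose then that $\alpha>0$. Let $G(\theta)=\max_{(u,h)\in P}(\theta\cdot u+h)$, which is 1-Lipschitz in each coordinate. Since the solution for $x$ remains feasible when the objective changes,
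$$\varepsilon\alpha\;u(x)\cdot y_E\le G(a\circ x+\varepsilon\alpha y_E)-G(a\circ x). \tag{4}$$

**Replacing the codeword by random signs.** Let $\theta^0$ be $a\circ x$ with its entries in $U\cap T$ set to zero. It is conditionally independent of $y$. For $s\in\{0,\varepsilon\}$ and $z\in\{\pm1\}^{E\cup I}$, define
$$f_s(z)=G(\theta^0+\Lambda\,a\circ z_I+s\alpha z_E).$$
The argument of $f_s(y)$ differs from $a\circ x+s\alpha y_E$ only on $U\cap T\cap X$. Hence
$$\big|f_s(y)-G(a\circ x+s\alpha y_E)\big|\le\Lambda\alpha|X|\le\varepsilon^2\alpha n .$$
For fixed $\theta^0$, the function $f_s/(\Lambda\alpha n)$ satisfies the hypotheses of Lemma 1, with $Q$ an affine image of $P$. We apply the lemma with accuracy $\varepsilon^2/\Lambda$. The expectation of the right side of Equation 4 is then at most
$$\mathbb E\big[f_\varepsilon(z)-f_0(z)\big]+4\varepsilon^2\alpha n,$$
where $z$ is uniform and independent of $\theta^0$.

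**Random signs have only a second-order effect.** If $\psi$ is 1-Lipschitz, $\vartheta$ is uniform on $[-A,A]$ and $\zeta$ is an independent random sign, then for $b>0$,
$$\mathbb E\big[\psi(\vartheta+b\zeta)-\psi(\vartheta)\big]=\frac1{4A}\Big(\int_A^{A+b}\psi-\int_{A-b}^{A}\psi+\int_{-A-b}^{-A}\psi-\int_{-A}^{-A+b}\psi\Big)\le\frac{b^2}{2A}.$$
We apply this to each $i\in E$ in turn, with $A=|a_i|\ge\alpha$ and $b=\varepsilon\alpha$. It gives $\mathbb E[f_\varepsilon(z)-f_0(z)]\le\varepsilon^2\alpha n/2$, which proves Equation 3.

At most $3.5\varepsilon n+1$ coordinates lie outside $E$. Removing the conditioning, we obtain $\mathbb E[u(x)\cdot y]\le(8\varepsilon+o(1))n$. Finally, $D_1(u,y)=\frac12-\frac{u\cdot y}{2n}$ for $u\in[-1,1]^n$. □

### A.3 Proof of Theorem 2

Call a linear code of length $m$ *$\delta$-good* if it has minimum distance at least $\delta m$ and is $\delta m$-wise uniform. For the grid we will need to repeat each code position $\ell\ge1$ times. Let $N=m\ell$, index the copies of position $i$ by pairs $(i,j)$, and let $\hat y\in\{\pm1\}^N$ denote the repetition of $y$.

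**Lemma 3.** *For every $\delta\in(0,\frac12]$ there are $\gamma,c,K,\lambda_0>0$ such that the following holds for all large $m$ and all $\ell$. Let $\mathcal C$ be a $\delta$-good code of length $m$. Consider any convex predictor on $N$ variables with positive unary weights and size at most $2^{cm}$, and any threshold rounding. Then there are $y\in\mathcal C$, $\lambda\ge\lambda_0$ and $x\in[-2K,2K]^N$ such that*
$$\|x-\lambda\hat y\|_1\le\lambda\delta N/10, \tag{5}$$
*and every optimal solution for $x$ rounds to a vector that differs from $\hat y$ in more than $\gamma N$ coordinates.*

*Proof.* Set
$$L=\lceil100/\delta\rceil,\quad K=100L,\quad\lambda_0=\frac1{3L},\quad\beta=\frac{\delta}{100(1+K/\lambda_0)},\quad\gamma=\frac{\beta\delta}{1200},$$
and let $s=\lceil\beta N\rceil$ and $q=\lfloor\gamma m\rfloor$. Write $\|p\|_{(q)}$ for the sum of the $q$ largest absolute entries of $p$. Write
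$$W_y(p)\triangleq\sum_i\max(-y_ip_i,0)$$
for the mass of $p$ whose sign disagrees with $y$.

By scaling and translating the coordinates $u_{ij}$, we may assume that all weights are one and all thresholds are zero. A zero coordinate is rounded to some fixed label. Suppose, for contradiction, that every $(x,y,\lambda)$ as in Equation 5 admits an *accurate* optimal solution, meaning one with at most $\gamma N$ rounding errors.

**Step 1: Fixing the largest coordinates.** Let $A$ be the maximum of $h+K\sigma\cdot u_S$ over all $(u,h)\in P$, all sets $S$ of $s$ coordinates, and all $\sigma\in\{\pm1\}^S$. Fix $S$ and $\sigma$ from a maximizer. Then
$$h+K\|u_{S'}\|_1\le A\qquad\text{for all }(u,h)\in P\text{ and }|S'|\le s. \tag{6}$$

Choose an integer $f\in[\delta m/200,\delta m/100]$ such that $L$ divides $m'=m-f$. Let $F$ be the $f$ code positions with the most copies in $S$. For each $i\in F$, choose a label $y_i^*$ that is opposite to $\sigma_{ij}$ on at least half of those copies. The set
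$$O=\{(i,j)\in S:\ i\in F,\ \sigma_{ij}=-y_i^*\}$$
then has size at least $sf/(2m)\ge3\gamma N$. Let $\mathcal C'$ be the set of codewords equal to $y^*$ on $F$. Viewed on the other $m'$ positions, it is a $(\delta m/2)$-wise uniform coset. From now on, $y$ is uniform in $\mathcal C'$.

Let $Z=\{(i,j)\notin S:i\notin F\}$. For $\xi\in\mathbb R^{m'}$, define the input $x(\xi)$ to equal $K\sigma$ on $S$, $\xi_i$ at each $(i,j)\in Z$, and zero elsewhere. Let $Q$ be the image of $P$ under
$$\bar u_i=\sum_{j:(i,j)\in Z}u_{ij},\qquad\bar h=h+K\sigma\cdot u_S-A .$$
The optimal value for $x(\xi)$ is $A+\Psi(\xi)$, where
$$\Psi(\xi)\triangleq\max_{(\bar u,\bar h)\in Q}\big(\xi\cdot\bar u+\bar h\big).$$
We have $\bar h\le0$ on $Q$, and $Q$ contains a point $(v,0)$. In particular, $\Psi(\xi)\ge\xi\cdot v$.

Partition the $m'$ positions into equal blocks $U_1,\dots,U_L$. Let $e^b$ equal $-2$ on $U_b$ and $1$ elsewhere, and let $e^0$ be the all-ones vector. A *test point for $y$* is a vector $\xi=\lambda\,y\circ e^b$ with $\lambda\in[\lambda_0,K]$ and $0\le b\le L$. For a test point, $x(\xi)\in[-2K,2K]^N$, and
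$$\frac1\lambda\|x(\xi)-\lambda\hat y\|_1\le\frac{3N}L+f\ell+s\Big(1+\frac K{\lambda_0}\Big)\le\frac{\delta N}{10}.$$
So $x(\xi)$ has an accurate optimal solution $(u,h)$.

At least $2\gamma N$ coordinates of $O$ are rounded correctly, and each of them has $\sigma_{ij}u_{ij}\le0$. Remove these from $S$, and add any set $X\subseteq Z$ with $|X|\le2\gamma N$. Equation 6, applied to the resulting set, gives
$$K\|u_X\|_1\le-\bar h. \tag{7}$$
We may take $X$ to be the misrounded coordinates in $Z$, or all copies in $Z$ of any $q$ positions. Therefore
$$K\,W_y(\bar u)\le-\bar h\qquad\text{and}\qquad K\|\bar u\|_{(q)}\le-\bar h. \tag{8}$$

**Step 2: Choosing a scale.** For each $y$, take an accurate solution at the test point $y/2$. Then
$$\Psi(y)\ge y\cdot\bar u+\bar h=2\Psi(y/2)-\bar h\ge y\cdot v-\bar h .$$
If $\bar h=0$, Equation 7 forces $u_Z=0$, so the rounding on $Z$ is a fixed vector. This can happen for at most one $y$, since two such repeated codewords would differ in at most $2\gamma N+s<\delta N$ coordinates.

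We also have $\Pr[y\cdot v\ge0]\ge1/12$. To see this, assume $\|v\|_2=1$, the case $v=0$ being trivial. Four-wise uniformity gives $\mathbb E(y\cdot v)^2=1$ and $\mathbb E(y\cdot v)^4\le3$, so $\mathbb E|y\cdot v|\ge1/\sqrt3$ by Hölder's inequality. The positive part has half this mean, and Cauchy–Schwarz gives the claim.

Thus $\Pr[\Psi(y)>0]\ge1/13$ for large $m$. Let $\tau>0$ be the largest number with $\Pr[\Psi(y)\ge\tau]\ge1/13$. Then $\Pr[\Psi(y)\le\tau]\ge12/13$. Define
$$\mathcal W\triangleq\big\{\rho\bar u:(\bar u,\bar h)\in Q,\ \rho\ge0,\ \rho(\tau-\bar h)\le1\big\}\cap\big\{p:\|p\|_{(q)}\le1/K\big\},$$
and let $\varphi(\xi)\triangleq\max_{p\in\mathcal W}\xi\cdot p$.

The set $\mathcal W$ is compact and convex, and has size at most $2^{cm}+O(m)$. Its first part is obtained by homogenizing the description of $Q$. This adds no spurious points at $\rho=0$, because $Q$ is bounded. Its second part is described by nonnegative variables $t,t_i$ with $|p_i|\le t+t_i$ and $qt+\sum_it_i\le1/K$.

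Every $p\in\mathcal W$ has $\|p\|_1\le m/(qK)\le1/\gamma$. The function $\varphi$ is nonnegative, convex and positively homogeneous. It has two further properties.

- (i) If $\Psi(\xi)\le\tau$, then $\varphi(\xi)\le1$.
- (ii) If $\xi$ is a test point for $y$ and $\Psi(\xi)\ge\tau$, then some $p\in\mathcal W$ has $\xi\cdot p\ge1$ and $W_y(p)\le1/K$.

Property (i) holds because $\xi\cdot\bar u\le\tau-\bar h$ throughout $Q$. For (ii), take $p=\bar u/(\tau-\bar h)$ from an accurate solution and use Equation 8. Applying (ii) at $\xi=y$ gives
$$\mathbb E\,\varphi(y)\ge1/13. \tag{9}$$

**Step 3: Excluding large values.** We claim that, for each $b\ge1$,
$$\Pr\big[\varphi(y\circ e^b)<1/\lambda_0\big]=1-o(1). \tag{10}$$

Fix a block $U$, and let $\mathcal E$ be the event $\Psi(y)\le\tau$. The vector $y_U$ is uniform, and conditionally on it, the other coordinates are pairwise uniform. Call $z\in\{\pm1\}^U$ *heavy* if $\Pr[\mathcal E\mid y_U=z]\ge1/2$. By Markov's inequality, at least an $11/13$ fraction of all $z$ are heavy.

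For heavy $z$, write $\mathbb E[y\mid\mathcal E,\,y_U=z]=z+\eta$. By (i) and convexity, $\varphi(z+\eta)\le1$. The conditional density of $\mathcal E$ has squared $L^2$ norm at most $2$, so Bessel's inequality gives $\|\eta\|_2^2\le2$. Hence $\|\eta\|_1\le\sqrt{2m}\le q$. Since also $\|\eta\|_\infty\le1$, we get $|\eta\cdot p|\le\|p\|_{(q)}\le1/K$ on $\mathcal W$. Therefore $\varphi(z)\le1+1/K$.

By McDiarmid's inequality, all but an $o(1)$ fraction of $z'\in\{\pm1\}^U$ lie within Hamming distance $q$ of a heavy vector. These satisfy $\varphi(z')\le1+3/K\le2$. Subadditivity over the blocks now gives $\varphi(y\circ e^b)\le2(L+1)<3L$ with probability $1-o(1)$, which proves Equation 10.

**Step 4: Corrupting a block barely raises the value.** Suppose that $\varphi(y\circ e^b)<1/\lambda_0$. We show that
$$\varphi(y\circ e^b)\le\varphi(y)+3/K. \tag{11}$$

By (ii), $\Psi(\lambda_0\,y\circ e^b)<\tau$. If also $\Psi(K\,y\circ e^b)\le\tau$, then (i) gives $\varphi(y\circ e^b)\le1/K$, and Equation 11 holds. Otherwise, by continuity, $\Psi(\lambda\,y\circ e^b)=\tau$ for some $\lambda\in[\lambda_0,K]$. Properties (i) and (ii) then give $p\in\mathcal W$ with
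$$(y\circ e^b)\cdot p\ge1/\lambda\ge\varphi(y\circ e^b)\qquad\text{and}\qquad W_y(p)\le1/K .$$
Consequently,
$$\varphi(y)\ge y\cdot p=(y\circ e^b)\cdot p+3\sum_{i\in U_b}y_ip_i\ge\varphi(y\circ e^b)-3/K .$$
Since $\varphi(y\circ e^b)\le2/\gamma$ always, Equations 10 and 11 imply
$$\mathbb E\,\varphi(y\circ e^b)\le\mathbb E\,\varphi(y)+3/K+o(1). \tag{12}$$

**Step 5: A small program cannot see the corruption.** Let $|e^b|$ denote the entrywise absolute value. Apply Lemma 1, with accuracy $\gamma/(4K)$, to the function $z\mapsto\frac\gamma2\varphi(z\circ|e^b|)$ on the two cosets $\mathcal C'$ and $\operatorname{sign}(e^b)\circ\mathcal C'$. For small enough $c$, this yields
$$\mathbb E\,\varphi(y\circ|e^b|)\le\mathbb E\,\varphi(y\circ e^b)+1/K .$$
The average of $|e^1|,\dots,|e^L|$ has every entry equal to $1+1/L$. Convexity, homogeneity and Equation 12 therefore give
$$\Big(1+\frac1L\Big)\mathbb E\,\varphi(y)\le\mathbb E\,\varphi(y)+\frac4K+o(1).$$
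Thus $\mathbb E\,\varphi(y)\le1/25+o(1)$, which contradicts Equation 9. □

We now construct the three models. If $z\in\{\pm1\}^m$ differs from $y$ in $d\ge\delta m/4$ positions, then Equation 5 gives
$$x\cdot(\hat y-\hat z)\ge2\lambda d\ell-\lambda\delta N/5\ge\lambda_0d\ell. \tag{13}$$
Each model will contain the $N=\Omega(n)$ variables of Lemma 3, and these will determine all the others. We give the others zero input and project them out of $P$. Lemma 3 then supplies the rounding error, and Equation 13 supplies the margin, after the constants are adjusted.

**Model (a).** Start from a Gallager code $\mathcal C_0$ [4] of length $m_0$, dimension at least $m_0/2$ and distance at least $\delta_0m_0$, with $\delta_0\le\frac12$, whose parity checks have total length $O(m_0)$. Let $I$ be an information set, so that $z_I$ is uniform for uniform $z\in\mathcal C_0$. Create $m=Dm_0$ outputs. Each is the product of four random coordinates from $I$ and one random coordinate from $[m_0]$, all chosen independently. Let $\mathcal C$ be the code formed by the outputs.

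For fixed $z$, each output has mean $b_I^4b$, where $b_I$ and $b$ are the averages of $z$ over $I$ and $[m_0]$. This is at most $1-2\delta_0$ unless $z$ is all ones. For a large constant $D$, a Chernoff bound and a union bound show that, with probability $1-o(1)$, the encoding is injective and has distance at least $\delta_0m/2$.

The probability that the product of $t$ given outputs is identically one equals
$$\mathbb E_z(b_I^4b)^t\le\mathbb E_z\,b_I^{4t}\le(4t/|I|)^{2t}.$$
Summing over all nonempty sets of at most $\delta m$ outputs gives at most $\sum_{t\ge1}(64eD^2\delta)^t$, which is below $1/2$ for small $\delta$. So $\mathcal C$ can be chosen $\delta$-good.

The parity constraints defining $z$ and the outputs have total length $O(m)$. We split each long check into a chain of ternary checks, and each variable of high degree into a chain of equal copies. This gives a factor graph of degree three with $n=O(m)$ variables. We take $\ell=1$.

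**Model (b).** Take any $\delta$-good code, and pad its list of parity checks with trivial ones so that there are $m$. Use a grid of $m\times m$ crossings, including the dangling edges on its boundary. The $m+1$ horizontal edges of row $i$ all carry $y_i$. The vertical edges of column $j$ carry the running product of check $j$, which must start and end at $+1$. Each of these constraints involves only the four edges at one crossing. The feasible labelings correspond to codewords, with $\ell=m+1$ and $n=2N=2m(m+1)$.

**Model (c).** For some $\delta>0$ and infinitely many $m$, there are explicit $\delta$-good codes with a polynomial-time decoder that corrects $\delta m/4$ errors. Binary images of algebraic-geometry codes have these properties; see the appendix of [16]. Let $r=\lceil\delta m/4\rceil$, $n=m$, $\ell=1$, and
$$\mathcal Y=\mathcal C\cup\{z\in\{\pm1\}^m:z\text{ is at Hamming distance at least }r\text{ from }\mathcal C\}.$$
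Every other element of $\mathcal Y$ is at distance at least $r$ from a given codeword, so Equation 13 applies.

To maximize $x\cdot z$ over $\mathcal Y$, run the decoder on $\operatorname{sign}(x)$. If no codeword is at distance less than $r$, then $\operatorname{sign}(x)$ is optimal. Otherwise, there is a unique such codeword $y$, at distance $d<r$. Among the coordinates where $\operatorname{sign}(x)$ agrees with $y$, flip the $r-d$ with the smallest $|x_i|$. The result $z'$ is the best vector at distance at least $r$ from $y$. Its distance from $y$ is exactly $r$, so its distance from every other codeword is at least $\delta m-r\ge r$. Hence $z'\in\mathcal Y$, and the better of $y$ and $z'$ is a MAP labeling. □

### A.4 Proof of Proposition 1

For part 1, we embed a circuit in an LP, as in [1]. Let $s^*=(s^{*+},s^{*-})$ be the bits indicating $x_i=\Lambda$ and $x_i=-\Lambda$. On the event in (A), a polynomial-size circuit of AND and NOT gates computes $y$ from $s^*$. Relax its inputs to $s^\pm\in[0,1]^n$, and relax each gate to the convex hull of its truth table. By induction on the gates, the outputs $o\in[-1,1]^n$ satisfy $\|o-y\|_1\le2^{\mathrm{poly}(n)}\|s-s^*\|_1$. Take unit unary weights, and set
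$$u=\tfrac12(s^+-s^-+\eta\,o),\qquad h=-\tfrac34\sum_i(s_i^++s_i^-).$$
Since $\Lambda\ge2$, each $s_i^\pm$ has an objective coefficient of magnitude at least $1/4$, whose sign favors its value in $s^*$. For small enough $\eta=2^{-\mathrm{poly}(n)}$, every optimum therefore has $s=s^*$ and $o=y$. Hence $\operatorname{sign}(u)=y$.

For parts 2 and 3, we use the following theorem of [18]. Suppose that a rational polytope $M$ has vertices of polynomial encoding length, and that its optimal value can be computed in polynomial time for integer objectives. Then $M+Q=R$ for some polytopes $Q$ and $R$ with polynomial-size extended formulations. We apply this to $M=\operatorname{conv}\mathcal Y$ for model (c), translating so that $0\in Q$.

The polytope $R+tQ=M+(1+t)Q$ is an outer bound of polynomial size. Each of its optimal vertices has the form $y+(1+t)q$, where $y$ is a MAP labeling and $q$ is a vertex of $Q$. There are finitely many possible values of $q_i$. So, for large $t$, the number $y_i+(1+t)q_i$ determines $y_i$. This proves part 2.

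For part 3, maximize $x\cdot(p+q)$ over $(p,q)\in R\times Q$. For almost every $x$, the optimum is unique, and $p-q$ is the MAP labeling. □
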